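# Local Existence of Zero Dynamics Policies: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Zero Dynamics Policy (ZDP) assigns desired values to the actuated coordinates of an underactuated system as a function of the unactuated ones. Compton, Jimenez Rodriguez, Csomay-Shanklin, Yue and Ames showed that stabilizing ZDPs exist near an equilibrium. Their theorem concerns sufficiently smooth single-input systems with controllable linearization, whose unactuated dynamics involve at most the first two actuated coordinates. We give a short, self-contained proof under the same hypotheses, for every relative degree and every output allowed by the original construction. The proof rests on one identity for the first derivative of the output. This identity shows that an output which loses relative degree is an uncontrollable mode of the linearization, and it also gives the Jacobian of the nonlinear zero dynamics.

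## I. Introduction

*Underactuated* systems have states that the input can influence only through other states. Input-output linearization regulates a chosen output of such a system, but it stabilizes the full state only if the remaining motion, the *zero dynamics*, is stable [2]. It is therefore natural to design the output with its zero dynamics in mind.

*Zero Dynamics Policies* do this by seeking a stable, controlled invariant manifold that is a graph over the unactuated coordinates [1], [3]. The main theorem of [1], its Theorem 2, produces such a manifold locally. Take a stable closed-loop invariant subspace of the linearization that is a graph over the unactuated coordinates, and use its first defining equation as the output. Under the hypotheses in Section II, this output has the required relative degree and exponentially stable zero dynamics for the nonlinear system, and regulating it stabilizes the full state.

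Designing outputs from a linear model has a long history. Ackermann and Utkin [4] assign the zero dynamics of a linear output of relative degree one. Hernández, Castaños and Fridman [5] treat any relative degree using the controller canonical form. Ho and Hedrick [6] redefine the output of a nonlinear system from its linearization, and it is classical that passing to the zero dynamics commutes with linearization [2, Sec. 4.3]. In [1] the output is dictated by a given subspace, and the main difficulty is to verify its relative degree. This is done there by a rank count, an induction with a separate base case, and a computation of the controllability matrix. The nonlinear step then linearizes all the error coordinates and uses two Lyapunov arguments.

This paper proves the same theorem by differentiating the output once. The resulting identity (10) replaces both the relative degree argument and the linearization of the error coordinates, and a single Lyapunov estimate gives all the stability claims. The identity and this double use of it are our contribution; we know of no shorter proof. The supporting steps are not new. Lemmas 1 and 2 follow Lemmas 1 and 3 of [1], the obstruction in Lemma 3 is the easy direction of the Hautus test [7], and Theorem 1 is a standard cascade estimate [8, Ch. 9]. All are proved below, and no result of [1] is assumed.

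## II. Preliminaries

As in [1], we start from a single-input system in *actuation decomposition*:

$$
\dot\eta_i=\eta_{i+1}\quad(1\le i\le\gamma),\qquad \eta_{\gamma+1}\triangleq u,\qquad \dot z=\omega(\eta,z). \tag{1}
$$

Here $\eta=(\eta_1,\dots,\eta_\gamma)$ is actuated, $z\in\mathbb R^{n_z}$ is unactuated, and $\omega$ is $C^1$ with $\omega(0,0)=0$. We set $\zeta=(\eta,z)\in\mathbb R^n$ and also write (1) as $\dot\zeta=f(\zeta)+g(\zeta)u$. All statements are local to the origin.

**Assumption 1.** The function $\omega$ does not depend on $\eta_3,\dots,\eta_\gamma$.

When $\gamma=1$, the symbol $\eta_2$ denotes $u$, so $\partial\omega/\partial\eta_2=0$. The linearization $\dot\zeta=A\zeta+Bu$ of (1) keeps the integrator chain and replaces the last equation by

$$
\dot z=a_1\eta_1+a_2\eta_2+A_zz, \tag{2}
$$

where $a_i=\frac{\partial\omega}{\partial\eta_i}(0)$ and $A_z=\frac{\partial\omega}{\partial z}(0)$.

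**Assumption 2.** The pair $(A,B)$ is controllable.

This is the sense in which local controllability is used in [1]; see Remark 3.

We consider outputs and error coordinates of the form

$$
y=\eta_1-\psi_1(z),\qquad e=(y,\,L_fy,\,\dots,\,L_f^{\gamma-1}y), \tag{3}
$$

with $\psi_1(0)=0$, where $L$ denotes the Lie derivative. We take $e$ to be $C^1$, so that the derivatives in the next definition exist and are continuous. This holds if $\omega$ is $C^{\gamma-1}$ and $\psi_1$ is $C^\gamma$. It is automatic when $\gamma\le2$ and $\psi_1$ is linear.

**Definition 1.** The output $y$ has *relative degree* $\gamma$ if, near the origin, $L_gL_f^ky\equiv0$ for $0\le k\le\gamma-2$ and $L_gL_f^{\gamma-1}y\ne0$.

**Definition 2.** The set $\mathcal K$ of *output stabilizing controllers* consists of the feedbacks for which there are $M,\lambda>0$ and a neighborhood of the origin such that

$$
\|e(t)\|\le M\exp(-\lambda t)\|e(0)\| \tag{4}
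$$

for as long as a closed-loop solution stays in that neighborhood.

This set contains the control Lyapunov function controllers of [1]. Our estimates apply to every closed-loop solution on its interval of existence. For continuous feedback, a solution confined to a compact set extends to all $t\ge0$.

Besides elementary calculus and the inverse function theorem, we use two facts. First, if $(A,B)$ is controllable, the eigenvalues of $A-BK$ can be placed at any $n$ real numbers by choice of $K$ [9]. Second, if $J$ is Hurwitz, then $J^\top P+PJ=-2I$ has a positive definite solution $P$ [8, Thm. 4.6].

## III. Zero Dynamics Policies

### A. Sufficient Conditions for Stabilization

We first reduce the problem to checking one number and one matrix. The number is the value at the origin of

$$
p(\zeta)\triangleq1-\frac{\partial\psi_1}{\partial z}\frac{\partial\omega}{\partial\eta_2}.
$$

**Lemma 1.** *Let Assumption 1 hold and let $p(0)\neq0$. Then the output (3) has relative degree $\gamma$, and $\zeta\mapsto(e,z)$ is a local $C^1$ diffeomorphism fixing the origin.*

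*Proof:* We claim that for $1\le k\le\gamma$, the time derivative $y^{(k)}$ depends only on $\eta_1,\dots,\eta_{k+1},z$, and that $\partial y^{(k)}/\partial\eta_{k+1}=p$. This holds for $\dot y=\eta_2-\frac{\partial\psi_1}{\partial z}\omega$. If it holds for some $k<\gamma$, then

$$
y^{(k+1)}=\sum_{i=1}^{k+1}\frac{\partial y^{(k)}}{\partial\eta_i}\,\eta_{i+1}+\frac{\partial y^{(k)}}{\partial z}\,\omega .
$$

By Assumption 1, $\eta_{k+2}$ occurs only in the term $i=k+1$, where its coefficient is $p$. This proves the claim.

Thus $u=\eta_{\gamma+1}$ first appears in $y^{(\gamma)}$, with coefficient $p$, which is nonzero near the origin by continuity. Moreover, $\partial e/\partial\eta$ is lower triangular with diagonal $(1,p,\dots,p)$, and $e$ vanishes at $\zeta=0$. The inverse function theorem completes the proof. ∎

Write the inverse map as $\eta=\Gamma(e,z)$. The *Zero Dynamics Policy* is $\psi(z)\triangleq\Gamma(0,z)$. Its graph $\mathcal M_\psi=\{e=0\}$ is the *zeroing manifold*, and the *zero dynamics* are

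$$
\dot z=\omega(\psi(z),z).
$$

For any Hurwitz polynomial $r^\gamma+\kappa_\gamma r^{\gamma-1}+\dots+\kappa_1$, the continuous feedback $u=-(L_f^\gamma y+\kappa^\top e)/p$ gives the stable linear equation $y^{(\gamma)}=-\kappa^\top e$. Hence $\mathcal K$ is nonempty and $\mathcal M_\psi$ is controlled invariant.

**Theorem 1.** *In the setting of Lemma 1, suppose that*

$$
\omega(\psi(z),z)=Jz+o(\|z\|) \tag{5}
$$

*with $J$ Hurwitz. Then the zero dynamics are locally exponentially stable, and every controller in $\mathcal K$ makes $\zeta=0$ locally exponentially stable.*

*Proof:* Since $\omega(\Gamma(e,z),z)$ is $C^1$, (5) gives $\dot z=Jz+o(\|z\|)+O(\|e\|)$. Let $V=z^\top Pz$, where $J^\top P+PJ=-2I$. On a small closed ball $U$ about the origin in the coordinates $(e,z)$, there is a constant $c$ such that

$$
\dot V\le-\tfrac32\|z\|^2+c\|z\|\|e\|\le-\|z\|^2+\tfrac{c^2}{2}\|e\|^2 .
$$

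So for $0<\mu\le1/\|P\|$, and while the solution stays in $U$,

$$
V(t)\le\exp(-\mu t)\Big(V(0)+\frac{c^2}{2}\int_0^t\exp(\mu\tau)\|e(\tau)\|^2\,d\tau\Big). \tag{6}
$$

Taking $e\equiv0$ proves the first claim.

For a controller in $\mathcal K$, shrink $U$ so that (4) applies, and take $\mu\le\lambda$. The integral in (6) is then at most $M^2\|e(0)\|^2/\lambda$. Together, (4) and (6) give a constant $M'$ with

$$
\|(e,z)(t)\|\le M'\exp(-\mu t/2)\,\|(e,z)(0)\|
$$

while the solution stays in $U$. A solution starting close enough to the origin therefore never reaches the boundary of $U$, and the bound holds throughout. By Lemma 1, $\|(e,z)\|$ and $\|\zeta\|$ are locally within constant factors of each other. ∎

**Remark 1.** The error need not decay exponentially for the state to converge. If $\|\zeta(0)\|$ and $\sup_t\|e(t)\|$ are small, then (6) keeps the solution in $U$, and its right side tends to zero whenever $e(t)\to0$. Hence $e\to0$ implies $\zeta\to0$.

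### B. Local Existence

We now construct an output that meets these conditions. Call a subspace

$$
\mathcal S=\{(\Sigma z,z):z\in\mathbb R^{n_z}\} \tag{7}
$$

*admissible* if, for some $K$, it is invariant under $A-BK$ and the restriction of $A-BK$ to it is Hurwitz. This includes every subspace allowed by Lemma 3 and Remark 1 of [1].

**Lemma 2.** *Under Assumption 2, an admissible subspace exists.*

*Proof:* Choose $K$ so that $A-BK$ has distinct negative eigenvalues. Its eigenvectors span $\mathbb R^n$, so the $z$-components of some $n_z$ of them form a basis of $\mathbb R^{n_z}$. The span of these $n_z$ eigenvectors is admissible. ∎

Fix any admissible $\mathcal S$. Let $s^\top$ be the first row of $\Sigma$, and write the linear closed-loop flow on $\mathcal S$ as $\dot z=Jz$, so that $J$ is Hurwitz. Along this flow, $\eta_1=s^\top z$ and $\eta_2=\dot\eta_1=s^\top Jz$. Substituting into (2) gives

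$$
J=a_1s^\top+a_2s^\top J+A_z . \tag{8}
$$

This relation also appears in [1], in the base case $\gamma=2$ of the induction there. We will need nothing else about $\mathcal S$ or $K$. Define

$$
y=\eta_1-s^\top z,\qquad w=\eta_2-s^\top Jz,\qquad p_0=p(0)=1-s^\top a_2,
$$

and let $\rho=\omega-a_1\eta_1-a_2\eta_2-A_zz$, so that $\rho=o(\|\zeta\|)$.

**Lemma 3.** *Under Assumption 1, the system (1) satisfies*

$$
\dot z=Jz+a_1y+a_2w+\rho, \tag{9}
$$

$$
\dot y=p_0\,w-(s^\top a_1)\,y-s^\top\rho . \tag{10}
$$

*If Assumption 2 also holds, then $p_0\neq0$.*

*Proof:* Substitute $\eta_1=y+s^\top z$ and $\eta_2=w+s^\top Jz$ into $\dot z=a_1\eta_1+a_2\eta_2+A_zz+\rho$. By (8), this gives (9). Then

$$
\dot y=\eta_2-s^\top\dot z=w-s^\top(\dot z-Jz)=w-s^\top(a_1y+a_2w+\rho),
$$

which is (10).

The same identities hold for the linearization, with $\rho=0$. If $p_0=0$, the linearization therefore obeys $\dot y=-(s^\top a_1)y$ for every input. No state with $y\ne0$ can then be reached from the origin, contradicting Assumption 2. ∎

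The main theorem of [1] now follows by setting $y=\dot y=0$ in these identities.

**Theorem 2.** *Let (1) satisfy Assumptions 1 and 2, with the smoothness stated in Section II. Then an admissible subspace exists. For every admissible subspace, the output $y=\eta_1-s^\top z$ has the following properties near the origin:*

1. *It has relative degree $\gamma$.*
2. *Its zeroing manifold is the controlled invariant graph of a $C^1$ policy $\psi$, and its zero dynamics are exponentially stable, with Jacobian $J$ at the origin.*
3. *The set $\mathcal K$ is nonempty, and every controller in it makes $\zeta=0$ exponentially stable.*

*Proof:* Existence is Lemma 2. Lemma 3 gives $p_0\ne0$, so Lemma 1 and the paragraph after it provide the relative degree, the policy $\psi$, controlled invariance, and $\mathcal K\neq\emptyset$.

On $\mathcal M_\psi$ we have $y=0$ and $\|\zeta\|=O(\|z\|)$, hence $\rho=o(\|z\|)$. If $\gamma\ge2$, then $\dot y=0$ there as well, and (10) gives $w=s^\top\rho/p_0=o(\|z\|)$. If $\gamma=1$, then $a_2=0$. In both cases (9) reduces to

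$$
\omega(\psi(z),z)=Jz+o(\|z\|).
$$

Since $J$ is Hurwitz, Theorem 1 applies. ∎

**Remark 2.** The proof does not need the tangent space of $\mathcal M_\psi$, but it is easily recovered. Invariance gives $\psi_{i+1}=\frac{\partial\psi_i}{\partial z}\,\omega(\psi(z),z)$ for $i<\gamma$, so $\frac{\partial\psi_i}{\partial z}(0)=s^\top J^{i-1}$. By invariance of $\mathcal S$, these are also the rows of $\Sigma$. Thus $\mathcal M_\psi$ is tangent to $\mathcal S$ at the origin.

**Remark 3.** Assumption 2 must be read as controllability of the linearization. The system $\dot\eta_1=u$, $\dot z=\eta_1^3$ is locally controllable in the nonlinear sense. Yet for every $C^1$ policy with $\psi(0)=0$, the zero dynamics $\dot z=\psi(z)^3$ have zero Jacobian and are not exponentially stable.

Stabilizability is also insufficient if every admissible subspace is to be allowed. Take $\gamma=2$ and $\dot z=\eta_1+\eta_2-z$. The feedback $u=-6\eta_1-5\eta_2$ is stabilizing and leaves $\mathcal S=\{(z,-2z,z)\}$ invariant. The resulting output $y=\eta_1-z$ obeys $\dot y=-y$ for every input, so it has no relative degree.

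## IV. Application to the Cartpole

The argument also gives a way to compute outputs. Any pair $(s,J)$ solving (8) with $J$ Hurwitz comes from an admissible subspace: take the rows of $\Sigma$ to be $s^\top J^{i-1}$ and use the feedback $u=s^\top J^\gamma z$.

Consider the cartpole in normalized units, with the cart acceleration as input:

$$
\ddot x=u,\qquad \ddot\theta=\sin\theta-u\cos\theta .
$$

Let $\eta=(x,\dot x)$ and $z=(\theta,\sigma)$, where $\sigma=\dot\theta+\dot x\cos\theta$. Then

$$
\dot\theta=\sigma-\eta_2\cos\theta,\qquad \dot\sigma=\sin\theta\,\big(1-\eta_2\sigma+\eta_2^2\cos\theta\big).
$$

This has the form (1) with $\gamma=2$, a controllable linearization, and

$$
a_1=0,\qquad a_2=\begin{bmatrix}-1\\0\end{bmatrix},\qquad A_z=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$

Equation (8) is solved by

$$
s=\begin{bmatrix}-2\\-2\end{bmatrix},\qquad J=\begin{bmatrix}-2&-1\\1&0\end{bmatrix}.
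$$

Here $p_0=-1$, and both eigenvalues of $J$ equal $-1$. By Theorem 2, the output $y=x+2\theta+2\sigma$ has relative degree two near the upright equilibrium, and any controller in $\mathcal K$ stabilizes that equilibrium locally and exponentially.

## V. Conclusion

We gave a short proof that stabilizing Zero Dynamics Policies exist locally for single-input systems satisfying Assumptions 1 and 2. The proof reads identity (10) in two ways. On the linearization, it shows that controllability forces the output to have relative degree $\gamma$. On the zeroing manifold, it shows that the nonlinear zero dynamics agree to first order with the chosen stable linear flow. Larger domains and multiple inputs are not addressed here.
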